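# Nonparametric estimation of a conditional density from samples of arbitrary sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** A conditional density is to be estimated from a sample of responses at each of several random covariate values. Bott and Kohler (2017) gave sufficient conditions for the weak universal $L_1$-consistency of a kernel estimate when the sample sizes are comparable and the kernel is a square integrable density. We allow arbitrary sample sizes and any integrable kernel with integral one, and find necessary and sufficient conditions for both weak and complete universal consistency. The two notions turn out to differ. Under Hölder conditions we also determine the minimax risk, up to constant factors, for every collection of sample sizes, and attain it without knowledge of the smoothness.

**Keywords** Conditional density estimation · $L_1$-error · Universal consistency · Complete convergence · Minimax rate

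## 1 Introduction

The $L_1$-consistency of the kernel density estimate is well understood. For $n$ real observations and a kernel which is a density, Devroye (1983) showed that weak, strong and complete convergence of the $L_1$-error to zero are all equivalent to the bandwidth conditions $h_n\to0$ and $nh_n\to\infty$. Devroye and Krzyżak (1989) proved a counterpart for kernel regression with bounded responses.

Kernel estimation of conditional densities goes back to Rosenblatt (1969). Györfi and Kohler (2007) proved universal consistency and a rate for a partitioning estimate, and Bott and Kohler (2016) studied bandwidth selection. Li et al. (2022) found the minimax $L_1$-rate and an adaptive estimate; see Park et al. (2026) for Wasserstein loss. These results concern one response per covariate. Samples of varying size are treated by Zhou and Müller (2023) in Wasserstein regression.

We work in the model of Bott and Kohler (2017). Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, let $\mu$ be the distribution of $X$, and let $Y$ given $X=x$ have density $f(\cdot,x)$, with $f$ jointly measurable. At stage $n$ we observe independent groups
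$$\big(X_i,Y_1^{(i)},\dots,Y_{l_{i,n}}^{(i)}\big),\qquad i=1,\dots,N_n.$$
Here $X_i$ has distribution $\mu$, and given $X_i$ the responses are independent with density $f(\cdot,X_i)$. The sizes $l_{i,n}\ge1$ are deterministic. For deterministic bandwidths $h_n,H_n>0$, the estimate is
$$f_n(y,x)=\frac{\sum_{i=1}^{N_n}\mathbb 1_{\{\|x-X_i\|\le H_n\}}\sum_{k=1}^{l_{i,n}}K_{h_n}(y-Y_k^{(i)})}{\sum_{i=1}^{N_n}l_{i,n}\mathbb 1_{\{\|x-X_i\|\le H_n\}}},\tag{1}$$
where $K_h=K(\cdot/h)/h$ and $0/0=0$. Its error is
$$J_n=\int\!\!\int|f_n(y,x)-f(y,x)|\,dy\,\mu(dx).\tag{2}$$

Theorem 1 of Bott and Kohler (2017) states that $\mathbf EJ_n\to0$ for all $(\mu,f)$ if $K$ is a square integrable density and

- (A1) $h_n\to0$, $H_n\to0$, $N_nH_n^d\to\infty$,
- (A2) $N_nH_n^dh_n\min_il_{i,n}\to\infty$,
- (A3) $\limsup_n\max_il_{i,n}/\min_il_{i,n}<\infty$.

In their Remark 3 they conjecture that $K$ need only be integrable with integral one. We know of no later improvement of this theorem.

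We prove the conjecture, remove (A3), and replace (A1) and (A2) by necessary and sufficient conditions. We then characterize complete convergence, which also depends on how many groups are needed to hold a given share of the data. Finally, we find the minimax rate for arbitrary sizes. It improves the rate of Bott and Kohler even for equal sizes, when these are large.

We write $\|\cdot\|$ for the Euclidean norm, $B_z(x)$ for the closed ball with centre $x$ and radius $z$, and $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$. A *kernel* is an integrable Borel function $K:\mathbb R\to\mathbb R$ with $\int K=1$. We put $\kappa=\|K\|_1\ge1$ and $L_n=\sum_il_{i,n}$.

Section 2 states the results, Sect. 3 applies them to examples, and Sect. 4 contains the proofs.

## 2 Main results

**Theorem 1** *Let $K$ be any kernel. Then $\mathbf EJ_n\to0$ for all $(\mu,f)$ if and only if*

- (B1) $h_n\to0$ *and* $H_n\to0$,
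- (B2) $H_n^d\sum_{i=1}^{N_n}\min\{1,h_nl_{i,n}\}\to\infty$.

*Remark 1* The expression in (B2) is at least $N_nH_n^d\min\{1,h_n\min_il_{i,n}\}$. Hence (A1) and (A2) alone imply (B1) and (B2). Under (A3) the two pairs of conditions are equivalent.

For the next result, number the groups so that $l_{1,n}\ge l_{2,n}\ge\dots$. This does not affect the distribution of $J_n$. For $t\in(0,1)$ let
$$m_n(t)=\min\{m:\ l_{1,n}+\dots+l_{m,n}\ge tL_n\}\tag{3}$$
be the least number of groups holding a share $t$ of all responses.

**Theorem 2** *Let $K$ be any kernel. Then*
$$\sum_n\mathbf P\{J_n>\eta\}<\infty\quad\text{for all }\eta>0\text{ and all }(\mu,f)$$
*if and only if* (B1), (B2) *and the following two conditions hold:*

- (B3) *for every $t\in(0,1)$ there is a $q\in(0,1)$ with $\sum_nq^{m_n(t)}<\infty$,*
- (B4) *for every $q\in(0,1)$ there is a $t\in(0,1)$ with $\sum_nq^{m_n(t)}<\infty$.*

*Remark 2* By the Borel–Cantelli lemmas, (B1)–(B4) imply $J_n\to0$ almost surely however the data of different stages are related, and they are necessary for strong universal consistency when the stages are independent. We do not claim necessity under every other dependence between stages.

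**Corollary 1** *Assume* (B1) *and* (B2). *For every $\eta>0$ there is a $c=c(\eta,\kappa,d)>0$ such that, for every $(\mu,f)$ and all sufficiently large $n$,*
$$\mathbf P\{J_n>\eta\}\le3\exp\Big(-c\,L_n^2\Big/\sum_il_{i,n}^2\Big).\tag{4}$$

*Proof* By the Cauchy–Schwarz inequality, $m_n(t)\ge t^2L_n^2/\sum_il_{i,n}^2$ and $N_n\ge L_n^2/\sum_il_{i,n}^2$. Apply inequality (16) below with $t=1/2$. □

We turn to rates. Let $\alpha\in(0,1]$ and $r,c_1,c_2>0$, and let $k$ be the largest integer strictly less than $r$. A function $g$ on $\mathbb R$ is *$(r,c_2)$-smooth* if $|g^{(k)}(y)-g^{(k)}(z)|\le c_2|y-z|^{r-k}$ for all $y,z$. Let $\mathcal P$ consist of all $(\mu,f)$ such that $\mu([0,1]^d)=1$ and, for all $x,u\in[0,1]^d$,

- $f(\cdot,x)$ is $(r,c_2)$-smooth and vanishes outside $[0,1]$,
- $\|f(\cdot,x)-f(\cdot,u)\|_1\le c_1\|x-u\|^\alpha$.

For $r\le1$ these are the assumptions of Theorem 2 of Bott and Kohler (2017), with normalized supports. Define $\varepsilon_n\in(0,1]$ as the unique solution of
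$$\varepsilon^{d/\alpha}\sum_{i=1}^{N_n}\min\{1,l_{i,n}\varepsilon^{2+1/r}\}=1.\tag{5}$$

To attain this rate we choose the bandwidths in (1) separately for each $x$. Let
$$\Theta=\{(2^a,2^{-b}):\ a,b\in\mathbb Z,\ 0\le b\le a,\ 2^a\le L_n\}.$$
For $\theta=(s,h)\in\Theta$, let $\hat f_\theta(\cdot,x)$ be the estimate (1) with $h_n$ replaced by $h$ and $H_n$ replaced by the nearest neighbour radius
$$H(s,x)=\min\Big\{z\ge0:\ \sum_il_{i,n}\mathbb 1_{B_z(x)}(X_i)\ge s\Big\}.$$
We select $\theta$ by the method of Goldenshluger and Lepski (2011), which Bertin et al. (2016) applied to conditional densities. With $\vee$ denoting the componentwise maximum, put
$$\omega(\theta)=\|K\|_2\sqrt{\frac3{sh}}+\kappa\sqrt{\frac{2\log N_n}{s}},$$
$$M(\theta,x)=\max_{\theta'\in\Theta}\Big(\|\hat f_{\theta\vee\theta'}(\cdot,x)-\hat f_{\theta'}(\cdot,x)\|_1-2\omega(\theta')\Big)_+ .$$
Let $\hat\theta(x)$ be the first minimizer of $M(\theta,x)+2\omega(\theta)$ in a fixed ordering of $\Theta$, and set $f_n^*(y,x)=\hat f_{\hat\theta(x)}(y,x)$.

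**Theorem 3** *Let $K$ be a bounded kernel vanishing outside $[-1,1]$, with $\int u^jK(u)\,du=0$ for all integers $1\le j<r$. Then*
$$\sup_{\mathcal P}\mathbf E\int\!\!\int|f_n^*-f|\,dy\,d\mu\le c_3\varepsilon_n.\tag{6}$$
*If $c_2$ is at least a constant $c_0(r)$, then*
$$\inf_{\hat f}\sup_{\mathcal P}\mathbf E\int\!\!\int|\hat f-f|\,dy\,d\mu\ge c_4\varepsilon_n,\tag{7}$$
*where the infimum is over all estimates. The constants $c_3,c_4>0$ depend only on $d,\alpha,r,c_1,c_2$ and $K$.*

*Remark 3* The estimate does not use $\mu$, $\alpha$, $c_1$ or $c_2$. It needs only an upper bound on $r$, for the choice of $K$. Some condition on $c_2$ is needed in (7), since $\mathcal P$ is empty for small $c_2$.

*Remark 4* If all sizes equal $l_n$, then
$$\varepsilon_n=\max\Big\{N_n^{-\alpha/d},\ (N_nl_n)^{-\frac{\alpha r}{(2\alpha+d)r+\alpha}}\Big\}.$$
Corollary 2 of Bott and Kohler (2017) has $N_n^{-\alpha/(\alpha+d)}$ as the first term. Our rate is of strictly smaller order whenever $N_n\to\infty$ and $l_n^{r(\alpha+d)}/N_n^{\alpha(r+1)}\to\infty$. For $d=\alpha=1$ and large $l_n$ it is $N_n^{-1}$ instead of $N_n^{-1/2}$. For $l_n=1$ it is the rate of Li et al. (2022). The term $N_n^{-\alpha/d}$ is the rate of noiseless regression (Kohler and Krzyżak 2013).

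## 3 Application to particular sampling schemes

**One response per covariate.** Let $N_n=n$ and $l_{i,n}=1$, so that (1) is Rosenblatt's estimate. Weak, strong and complete universal consistency are then all equivalent to $h_n\to0$, $H_n\to0$, $nH_n^dh_n\to\infty$. The bound (4) becomes $3e^{-cn}$.

**Weak without strong consistency.** Suppose that stage $n$ adds one group of size $2^n$ to the earlier data. For $h_n=1/n$ and $H_n^d=n^{-1/2}$, Theorem 1 gives weak universal consistency, although (A2) and (A3) both fail.

Here $m_n(1/2)=1$, so (B3) fails. Almost sure convergence fails too. Take the distribution in the necessity part of Sect. 4.2, with $p=1/2$ and $\pi_n=1/(n+1)$. Almost surely, the newest covariate has norm in $(0,H_n]$ for infinitely many $n$, and $J_n\ge1/8$ for all large such $n$.

**The borderline.** Let $N_n=n$, with sizes $\lceil\exp(i/(\log n)^\gamma)\rceil$, $i=1,\dots,n$, where $\gamma>0$. Summing the geometric series gives $m_n(t)\sim(\log n)^\gamma\log\frac1{1-t}$. Thus (B3) and (B4) hold exactly when $\gamma\ge1$.

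In general neither condition implies the other. With $\lceil\log(n+1)\rceil$ groups of size one, only (B3) holds. With one group of size $n$ and $n-1$ groups of size one, only (B4) holds.

## 4 Proofs

We mostly omit the index $n$, and we assume $l_1\ge\dots\ge l_N$. Write $f_x=f(\cdot,x)$, $\mathbf X=(X_1,\dots,X_N)$ and
$$S(A)=\sum_il_i\mathbb 1_A(X_i),\qquad S_x=S(B_H(x)),\qquad\Psi(s)=\sum_i\min\{1,l_i/s\}.$$
Condition (B2) says that $H^d\Psi(1/h)\to\infty$. The function $\Psi$ is continuous and nonincreasing, with $\Psi(1)=N$. The function $s\Psi(s)$ is nondecreasing and at most $L$. Consequently
$$\Psi(s)\ge\min\{1,v/s\}\,\Psi(v)\qquad(s,v>0).\tag{8}$$

If $Z$ is a sum of independent $[0,b]$-valued variables and $z>0$, Chernoff's bounds give
$$\mathbf P\{Z\le\mathbf EZ/2\}\le e^{-\mathbf EZ/(8b)},\qquad\mathbf P\{Z\ge z\}\le(e\,\mathbf EZ/z)^{z/b}.\tag{9}$$
Since $S(A)\ge v\sum_i\min\{1,l_i/v\}\mathbb 1_A(X_i)$, it follows that
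$$\mathbf P\{S(A)\le v\mu(A)\Psi(v)/2\}\le e^{-\mu(A)\Psi(v)/8}\qquad(v>0).\tag{10}$$

We also use the inequality of McDiarmid (1989). If a function $Z$ of independent variables changes by at most $b_j$ when the $j$th variable is changed, then $\mathbf P\{Z>\mathbf EZ+z\}\le\exp(-2z^2/\sum_jb_j^2)$.

### 4.1 Proof of Theorem 1

**Sufficiency.** The covering and approximation arguments below are standard in kernel regression (Györfi et al. 2002, Chap. 5). The thresholds $s_A$ adapt them to arbitrary sizes. Fix $(\mu,f)$, $\eta\in(0,1)$ and a constant $C\ge16\log(2/\eta)$. Let $n$ be so large that $h,H\le1$.

*Step 1: cubes with enough data.* Partition $\mathbb R^d$ into a grid of half-open cubes $A$ of side $H/\sqrt d$. A ball of radius $H$ meets at most $\gamma_d=(2\sqrt d+2)^d$ of them. Hence the sets $A^*=\bigcup_{x\in A}B_H(x)$ satisfy $\sum_A\mu(A^*)\le\gamma_d$. Call $A$ *regular* if
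$$\mu(A)\ge\delta\max\{H^d,\mu(A^*)\}.$$
Choose $R$ with $\mu([-R,R]^d)\ge1-\eta/2$. At most $(2R\sqrt d+2)^dH^{-d}$ cubes meet $[-R,R]^d$, so the non-regular cubes have total mass at most
$$\eta/2+\delta(2R\sqrt d+2)^d+\delta\gamma_d.$$
Fix $\delta>0$, independent of $n$, so that this is at most $\eta$. For each $n$ there are finitely many regular cubes.

By (B2), $a_n:=\delta H^d\Psi(1/h)/C\to\infty$. Once $a_n>1$, every regular $A$ has $\mu(A)\Psi(1/h)>C$. By continuity there is a deterministic $s_A>1/h$ with
$$\mu(A)\Psi(s_A)=C.\tag{11}$$
Inequality (8) with $v=1/h$ gives $hs_A\ge a_n$. As $C\ge2$, inequality (10) with $v=s_A$ gives $\mathbf P\{S(A)<s_A\}\le e^{-C/8}$.

Let $\Gamma$ be the union of the regular cubes with $S(A)\ge s_A$, and put
$$D=\sum_{A\text{ regular}}\mu(A)\mathbb 1_{\{S(A)<s_A\}},\qquad T=\int_\Gamma\|f_n(\cdot,x)-f_x\|_1\,\mu(dx).$$
Since $\|f_n(\cdot,x)\|_1\le\kappa$, we have
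$$J_n\le2\kappa(\eta+D)+T,\qquad\mathbf ED\le\eta.\tag{12}$$

*Step 2: the weights.* Let $W_i(x)=l_i\mathbb 1_{\{\|x-X_i\|\le H\}}/S_x$. For $x$ in a regular cube $A$ put
$$w_i(x,u)=\min\{1,l_i/s_A\}\mathbb 1_{\{\|x-u\|\le H\}},$$
and put $w_i(x,u)=0$ for other $x$. If $x\in A\subset\Gamma$, then $S_x\ge S(A)\ge s_A$. Also, (8) and (11) give $\mu(A)\min\{1,l_i/s_A\}\le C/\Psi(l_i)$. Therefore
$$W_i(x)\le w_i(x,X_i)\quad(x\in\Gamma),\qquad\int w_i(x,u)\,\mu(dx)\le\frac{\gamma_dC}{\Psi(l_i)}\quad(u\in\mathbb R^d).\tag{13}$$

Define the independent variables
$$V_i=\int w_i(x,X_i)\|f_{X_i}-f_x\|_1\,\mu(dx),$$
and let $V=\sum_iV_i$. For $x$ in a regular cube $A$, the sum $w=\sum_iw_i$ equals $C\mathbb 1_{\{\|x-u\|\le H\}}/\mu(A)$. Thus
$$\int w(x,u)\,\mu(dx)\le\gamma_dC,\qquad\int w(x,u)\,\mu(du)\le C/\delta.$$
For any continuous $g$ of compact support on $\mathbb R\times\mathbb R^d$, the triangle inequality now yields
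$$\mathbf EV\le C\Big(\gamma_d+\frac1\delta\Big)\int\|f_x-g_x\|_1\,\mu(dx)+\frac C\delta\sup_{\|x-u\|\le H}\|g_u-g_x\|_1.$$
The supremum tends to zero by (B1), and such functions $g$ are dense in $L_1(dy\otimes\mu)$. Hence
$$\mathbf EV\to0.\tag{14}$$

*Step 3: the responses.* Condition on $\mathbf X$ and fix $x\in\Gamma$, so that $hS_x\ge a_n$. By independent maximal couplings, pair the $S_x$ responses used at $x$ with independent variables of density $f_x$, such that $Y_k^{(i)}$ differs from its partner with probability $\|f_{X_i}-f_x\|_1/2$. Let $\tilde f$ be the kernel density estimate computed from the partners. Each mismatch contributes at most $2\kappa/S_x$ in $L_1$, so
$$\mathbf E\{\|f_n(\cdot,x)-\tilde f\|_1\mid\mathbf X\}\le\kappa\sum_iW_i(x)\|f_{X_i}-f_x\|_1.$$

For $R\ge1$ let $K^R(z)=K(z)\mathbb 1_{\{|z|\le R,\ |K(z)|\le R\}}$. Then $\|K^R\|_2^2\le R\kappa$. Replacing $K$ by $K^R$ changes the centred estimate $\tilde f-K_h*f_x$ by at most $2\|K-K^R\|_1$ in $L_1$. After this replacement its integrated variance is at most $R\kappa/a_n$, and we apply the Cauchy–Schwarz inequality on $[-2R,2R]$. Outside this interval only observations of modulus greater than $R$ contribute. Thus
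$$\mathbf E\{\|\tilde f-f_x\|_1\mid\mathbf X\}\le\|K_h*f_x-f_x\|_1+2\|K-K^R\|_1+2R\sqrt{\frac\kappa{a_n}}+2\kappa\int_{|y|>R}f_x(y)\,dy.$$

Let $\rho_n$ be the infimum over $R\geq1$ of the $\mu$-integral of the right-hand side over $\mathbb R^d$. This number is deterministic. For every $x$ we have $\|K_h*f_x-f_x\|_1\to0$, because $K$ is integrable with integral one. Letting first $n$ and then $R$ tend to infinity, dominated convergence gives $\rho_n\to0$. By (13),
$$\mathbf E\{T\mid\mathbf X\}\le\kappa V+\rho_n.\tag{15}$$
Now (12), (14) and (15) give $\limsup_n\mathbf EJ_n\le4\kappa\eta$, and $\eta$ was arbitrary.

**Necessity.** We use three distributions. The first and third arguments adapt those of Devroye (1983).

Let $X=0$ and let $Y$ have the standard normal density $\varphi$. By the Riemann–Lebesgue lemma, the Fourier transform of $K$ satisfies $|\widehat K(z_0)|\le1/2$ for some $z_0\neq0$. Evaluating Fourier transforms at $z_0/h$ gives
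$$\mathbf EJ_n\ge\|K_h*\varphi-\varphi\|_1\ge\tfrac12e^{-z_0^2/(2h^2)}.$$
So $h_n\to0$.

Suppose that $H_n\ge a>0$ for infinitely many $n$. Let $X$ be uniform on two points at distance $a$, whose conditional densities have disjoint supports. For these $n$ the estimate is the same at both points, so $J_n\ge1$. Hence $H_n\to0$.

Finally, let $\mu$ be uniform on $[0,1]^d$ and $f_x=\mathbb 1_{[0,1]}$. Choose $R\ge1$ with $\int_{|z|>R}|K|\le1/4$, and take $n$ so large that $2Rh\le1/2$ and $(2H)^d\le1/2$. We use $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

Fix $x$ and $y\in[0,1]$. Given $\mathbf X$, the probability that none of the $S_x$ responses falls in $[y-Rh,y+Rh]$ is at least $e^{-4RhS_x}$. Given this event as well, each response has a density bounded by $2$ and vanishing on that interval. The conditional mean of $|f_n(y,x)|$ is then at most $1/2$. Therefore
$$\begin{aligned}\mathbf E|f_n(y,x)-1|&\ge\tfrac12\mathbf Ee^{-4RhS_x}=\tfrac12\prod_i\Big(1-\mu(B_H(x))(1-e^{-4Rhl_i})\Big)\\&\ge\tfrac12\exp\big(-8R(2H)^d\Psi(1/h)\big).\end{aligned}$$
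Integrating over $x$ and $y$ shows that $\mathbf EJ_n\to0$ forces (B2). □

### 4.2 Proof of Theorem 2

**Sufficiency.** Assume at first only (B1) and (B2). Fix $\eta,t\in(0,1)$ and use the construction of Sect. 4.1 with
$$C=\max\{16\log(2/\eta),\ 2/(1-t)\}.$$
Put $b=2\gamma_dC$, $\tau=\eta/(2b)<1/2$ and $q_n=(e\,\mathbf EV/\eta)^{\eta/b}$. By (14), $q_n\to0$. We claim that for all large $n$,
$$\mathbf P\{J_n>8\kappa\eta\}\le e^{-\eta m_n(t)/32}+q_n^{m_n(\tau)}+e^{-\eta^2N_n/(\kappa^2b)}.\tag{16}$$

*Step 1: the term $D$.* Let $m=m_n(t)$ and $v=(1-t)L/m$. Then $\Psi(v)\ge m$. Indeed, if $l_m\ge v$, the first $m$ summands equal one. If $l_m<v$, then $\Psi(v)\ge\sum_{i\ge m}l_i/v>(1-t)L/v=m$.

By (11),
$$s_A=\frac{\mu(A)s_A\Psi(s_A)}C\le\frac{\mu(A)(1-t)L}2\le\frac{v\mu(A)\Psi(v)}2.$$
So (10) gives $\mathbf P\{S(A)<s_A\}\le e^{-m\mu(A)/8}$. Taking the geometric mean with the earlier bound $e^{-C/8}$, and writing $\lambda=m/16$, we obtain
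$$\mathbf P\{S(A)<s_A\}\le\tfrac\eta2e^{-\lambda\mu(A)}.$$

The indicators $\mathbb 1_A(X_i)$ are components of independent multinomial vectors and hence negatively associated. For such variables, the mean of a product of nonnegative nonincreasing functions of disjoint subfamilies is at most the product of the means. Both facts are in Joag-Dev and Proschan (1983). Thus
$$\mathbf Ee^{\lambda D}\le\prod_{A\text{ regular}}\Big(1+\tfrac\eta2\big(1-e^{-\lambda\mu(A)}\big)\Big)\le e^{\lambda\eta/2}.$$
By Markov's inequality, $\mathbf P\{D>\eta\}\le e^{-\eta m/32}$.

*Step 2: the term $V$.* By (13), $0\le V_i\le b/\Psi(l_i)$. Let $m'=m_n(\tau)$. For $i<m'$ we have $l_i\Psi(l_i)\ge\sum_{j\ge i}l_j\ge L/2$, whence
$$\sum_{i<m'}V_i\le\frac{2b}L\sum_{i<m'}l_i\le2b\tau=\eta.$$
For $i\ge m'$ we have $\Psi(l_i)\ge i\ge m'$, so $V_i\le b/m'$. The second bound in (9), applied to $\sum_{i\ge m'}V_i$, gives $\mathbf P\{V>2\eta\}\le q_n^{m'}$.

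*Step 3: the term $T$.* Condition on $\mathbf X$ and put $\beta_i=\int_\Gamma W_i\,d\mu$. Then $\sum_i\beta_i\le1$. From (13) and $l_i\Psi(l_i)\ge N$ we get $\beta_i/l_i\le b/(2N)$. Changing one response of group $i$ changes $T$ by at most $2\kappa\beta_i/l_i$, and
$$\sum_il_i(2\kappa\beta_i/l_i)^2\le2\kappa^2b/N.$$
McDiarmid's inequality gives $\mathbf P\{T>\mathbf E\{T\mid\mathbf X\}+\eta\}\le e^{-\eta^2N/(\kappa^2b)}$.

Outside the three exceptional events, (12) and (15) give $J_n\le6\kappa\eta+\eta+\rho_n$. This proves (16).

Now assume (B3) and (B4). Given $\eta$, choose $t$ by (B4) so that the first term of (16) is summable. This fixes $b$ and $\tau$. The second term is summable by (B3), because $q_n\to0$. The third is summable by (B4), because $N_n\ge m_n(t')$ for every $t'$.

**Necessity.** Since $J_n\le2\kappa$, complete convergence implies $\mathbf EJ_n\to0$. So (B1) and (B2) hold by Theorem 1. For (B3) and (B4) we use an atom surrounded by points with a different conditional density.

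Let $p\in(0,1)$, and let $\pi_n$ be nonincreasing with limit zero and $\pi_1\le1-p$. Give $\mu$ mass $p$ at the origin and, for each $n$, mass $\pi_n-\pi_{n+1}$ at a point of norm $\min\{H_1,\dots,H_n\}$. Put any remaining mass at a nonzero point. Then
$$\mu\{x:0<\|x\|\le H_n\}\ge\pi_n.$$
Let $f(\cdot,0)=\mathbb 1_{[0,1]}$, and $f(\cdot,x)=\mathbb 1_{[2,3]}$ for $x\ne0$.

Write $\Lambda(j)=\sum_{i>j}l_i$. Fix $t\in(0,1)$, and suppose that integers $0\le u<v\le N$ satisfy $\Lambda(v)\le(1-t)\Lambda(u)$. Consider the event
$$X_i\ne0\quad(i\le u),\qquad0<\|X_i\|\le H_n\quad(u<i\le v).$$
On this event the estimate at the origin uses at least $\Lambda(u)-\Lambda(v)$ responses in $[2,3]$ and at most $\Lambda(v)$ responses in $[0,1]$. The share of the former is therefore at least $t$, and
$$\int_{3/2}^\infty f_n(y,0)\,dy\ge t-\int_{|z|\ge1/(2h_n)}|K(z)|\,dz.$$
For all large $n$, uniformly in such $u$ and $v$, it follows that
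$$\mathbf P\{J_n>pt/2\}\ge(1-p)^u\pi_n^{v-u}.\tag{17}$$

We also need a diagonal argument. If $a_{n,k}\ge0$ and $\sum_na_{n,k}=\infty$ for every $k\geq1$, then $\sum_na_{n,k_n}=\infty$ for some nondecreasing $k_n\to\infty$. To see this, take consecutive finite blocks of indices such that the sum of $a_{n,k}$ over the $k$th block is at least one.

Suppose (B3) fails for some $t$. The diagonal argument gives $\pi_n=1/(k_n+1)$ with $\sum_n\pi_n^{m_n(t)}=\infty$. Then (17), with $p=1/2$, $u=0$ and $v=m_n(t)$, contradicts complete convergence.

Suppose (B4) fails for some $q$. The diagonal argument gives $k_n$ with
$$\sum_nq^{\,k_n/2+m_n(1-2^{-k_n})}=\infty.$$
Take $p=1-\sqrt q$ and $\pi_n=q^{k_n/2}$. Write $k=k_n$, $m=m_n(1-2^{-k})$ and $u_j=\lfloor jm/k\rfloor$ for $0\le j\le k$. Since $\Lambda(u_k)\le2^{-k}L$, there is a smallest $j\ge1$ with $\Lambda(u_j)\le2^{-j}L$. Put $u=u_{j-1}$ and $v=u_j$. Then $\Lambda(u)\ge2^{-(j-1)}L$, so $\Lambda(v)\le\Lambda(u)/2$ and $u<v$. Moreover $u\le m$ and $v-u\le m/k+1$. Now (17) with $t=1/2$ gives, for large $n$,
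$$\mathbf P\{J_n>p/4\}\ge q^{m/2}q^{(k/2)(m/k+1)}=q^{m+k/2}.$$
These bounds are not summable, which is again a contradiction. □

### 4.3 Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$ and $s^*=\varepsilon^{-2-1/r}\ge1$. Equation (5) says that $\Psi(s^*)=\varepsilon^{-d/\alpha}\ge1$. Since $N/s^*\le\Psi(s^*)\le\min\{N,L/s^*\}$, we have
$$s^*\le L,\qquad\varepsilon^{-1}\le N\le\varepsilon^{-(2+1/r+d/\alpha)}.\tag{18}$$
Below, $c$ denotes constants depending only on the quantities listed in the theorem.

**Upper bound.** Fix $x\in[0,1]^d$ and omit it from $\hat f_\theta$, $M$ and $\hat\theta$. For $\theta=(s,h)$ we have
$$\bar f_\theta:=\mathbf E\{\hat f_\theta\mid\mathbf X\}=K_h*g_s,$$
where $g_s$ is a convex combination of densities $f_{X_i}$ with $\|X_i-x\|\le H(s,x)$. Hence $\|g_s-f_x\|_1\le c_1H(s,x)^\alpha$. By Taylor's formula and the support conditions, $\|K_h*g_s-g_s\|_1\le3\kappa c_2h^r$. Put
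$$\Delta(\theta)=\kappa c_1H(s,x)^\alpha+3\kappa c_2h^r,\qquad\zeta=\max_{\theta\in\Theta}\big(\|\hat f_\theta-\bar f_\theta\|_1-\omega(\theta)\big)_+.$$

For $\theta'=(s',h')$,
$$\|\bar f_{\theta\vee\theta'}-\bar f_{\theta'}\|_1\le\kappa\|g_{s\vee s'}-g_{s'}\|_1+\|K_{h\vee h'}*g_{s'}-K_{h'}*g_{s'}\|_1\le2\Delta(\theta).$$
Indeed, the first term vanishes if $s'\ge s$ and the second if $h'\ge h$; otherwise the preceding bounds apply. Since $\omega(\theta\vee\theta')\le\omega(\theta')$, this gives $M(\theta)\le2\Delta(\theta)+2\zeta$. Comparing both $\hat f_{\hat\theta}$ and $\hat f_\theta$ with $\hat f_{\theta\vee\hat\theta}$, we get
$$\|\hat f_{\hat\theta}-\hat f_\theta\|_1\le M(\theta)+2\omega(\hat\theta)+M(\hat\theta)+2\omega(\theta)\le2M(\theta)+4\omega(\theta).$$
Consequently, for every $\theta\in\Theta$,
$$\|f_n^*(\cdot,x)-f_x\|_1\le5\big(\Delta(\theta)+\omega(\theta)+\zeta\big).\tag{19}$$

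The Cauchy–Schwarz inequality on $[-1,2]$ gives
$$\mathbf E\{\|\hat f_\theta-\bar f_\theta\|_1\mid\mathbf X\}\le\|K\|_2\sqrt{3/(sh)}.$$
The estimate $\hat f_\theta$ averages over at least $s$ responses. So McDiarmid's inequality, applied given $\mathbf X$, yields
$$\mathbf P\{\|\hat f_\theta-\bar f_\theta\|_1>\omega(\theta)+z\}\le N^{-1}e^{-sz^2/(2\kappa^2)}\qquad(z\ge0).$$
Integrating in $z$, summing over $\Theta$ and using (18),
$$\mathbf E\zeta\le\frac cN\sum_{a\ge0}(a+1)2^{-a/2}\le c\varepsilon.$$

By (18) there is a $\theta=(s,h)\in\Theta$ with $s^*/2<s\le s^*$ and $\varepsilon^{1/r}\le h<2\varepsilon^{1/r}$. Also by (18), $\varepsilon^{1/r}\log N\le c$. Thus $\omega(\theta)+h^r\le c\varepsilon$. Put $\lambda=\Psi(s)/8\ge\varepsilon^{-d/\alpha}/8$. By (19) and Jensen's inequality, (6) follows once we show
$$\mathbf E\int H(s,x)\,\mu(dx)\le8\sqrt d\,\lambda^{-1/d}.\tag{20}$$

We have
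$$\mathbf P\{H(s,x)>z\}=\mathbf P\{S(B_z(x))<s\}\le2e^{-\lambda\mu(B_z(x))}.$$
This follows from (10) if $\mu(B_z(x))\Psi(s)\ge2$, and is trivial otherwise. As $H(s,x)\le\sqrt d$, the left side of (20) is at most $2I$, where
$$I=\int_0^{\sqrt d}\!\int e^{-\lambda\mu(B_z(x))}\,\mu(dx)\,dz.$$

If $d\ge2$, partition $[0,1]^d$ into at most $(2\sqrt d/z)^d$ cubes $A$ of diameter at most $z$. The inner integral is at most
$$\sum_A\mu(A)e^{-\lambda\mu(A)}\le\min\{1,(2\sqrt d/z)^d/\lambda\}.$$
Hence $I\le4\sqrt d\,\lambda^{-1/d}$.

If $d=1$, the substitution $u=x+z$ gives
$$I\le\int_0^2\!\int_{\{x\le u\}}e^{-\lambda\mu([x,u])}\,\mu(dx)\,du.$$
The set $\{x\le u:\mu([x,u])\le v\}$ is an increasing union of intervals of mass at most $v$, so it has mass at most $v$. The inner integral is therefore at most $\int_0^\infty\lambda e^{-\lambda v}v\,dv=1/\lambda$, and $I\le2/\lambda$. This proves (20) and (6).

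**Lower bound.** We use Assouad's method (see Tsybakov 2009, Chap. 2). Let $\mu$ be uniform on $[0,1]^d$. Fix a $C^\infty$ density $g$ supported in $[0,1]$ with $g\ge1$ on $[1/4,3/4]$, and choose $c_0(r)$ so that $g$ is $(r,c_0(r)/2)$-smooth. Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1/2)$, with $|\psi|\le1$ and $\int\psi=0$.

Let $a=\lceil2\varepsilon^{-1/\alpha}\rceil$ and $b=\lceil\varepsilon^{-1/r}\rceil$. Split $[0,1]^d$ into $a^d$ equal cubes $Q_j$, and put
$$\phi_j(x)=\big(a\operatorname{dist}(x,\mathbb R^d\setminus Q_j)\big)^\alpha,\qquad\psi_\nu(y)=\psi\big(b(y-\tfrac14)-\tfrac\nu2\big)\quad(0\le\nu<b).$$
The $\psi_\nu$ have disjoint supports in $[1/4,3/4]$, and $\sum_\nu\|\psi_\nu\|_1=\|\psi\|_1\le1/2$. For signs $\sigma_{j\nu}\in\{-1,1\}$ and $\gamma\in(0,1/2]$ define
$$f^\sigma(y,x)=g(y)+\gamma\varepsilon\sum_{j,\nu}\sigma_{j\nu}\phi_j(x)\psi_\nu(y).$$

These are conditional densities, bounded below by $1/2$ for $y\in[1/4,3/4]$. At most one $\phi_j$ is nonzero at any point, so
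$$\|f_x^\sigma-f_u^\sigma\|_1\le\gamma\varepsilon a^\alpha\|x-u\|^\alpha\le3\gamma\|x-u\|^\alpha.$$
In $y$ the perturbation is $(r,c\gamma\varepsilon b^r)$-smooth, and $\varepsilon b^r\le2^r$. Thus all $(\mu,f^\sigma)$ belong to $\mathcal P$ for a sufficiently small constant $\gamma$.

Let $\sigma$ and $\sigma'$ differ only at $(j,\nu)$. The conditional densities agree for $x\notin Q_j$, and for $x\in Q_j$,
$$1-\int\sqrt{f_x^\sigma f_x^{\sigma'}}\,dy\le\frac14\int(f_x^\sigma-f_x^{\sigma'})^2\,dy\le\frac{\varepsilon^2}b\le\frac1{s^*}.$$
The two distributions of the whole $i$th group, including $X_i$, therefore have Hellinger affinity at least $1-a^{-d}\min\{1,l_i/s^*\}$. The affinity of the two distributions $P_\sigma,P_{\sigma'}$ of all the data is the product of these affinities, so it is at least
$$1-a^{-d}\Psi(s^*)\ge1/2.$$
Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ gives $\int\min(dP_\sigma,dP_{\sigma'})\ge1/8$.

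For any estimate, the expected errors on $\operatorname{supp}\psi_\nu\times Q_j$ under $\sigma$ and $\sigma'$ consequently add up to at least $\frac14\gamma\varepsilon\|\psi_\nu\|_1\int\phi_j\,dx$. Also, $\phi_j\ge1/4$ on the cube concentric with $Q_j$ of half the side length. Averaging over $\sigma$ and summing over $(j,\nu)$, we obtain
$$\max_\sigma\mathbf E_\sigma\int\!\!\int|\hat f-f^\sigma|\,dy\,d\mu\ge\frac{\gamma\varepsilon\|\psi\|_1}8\sum_j\int\phi_j\,dx\ge2^{-d-5}\gamma\|\psi\|_1\,\varepsilon.$$
This is (7). □
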